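\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\title{Maximising a Maximum Online: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online problem in which a learner picks a set of actions within an energy budget, collects the largest of their rewards and pays all of their costs. Pasteris, Vitale, Chan, Wang and Herbster proved that an efficient learner can compete with the discounted profit of every fixed feasible set. We give a short, self-contained proof with the same constants. Sampling along a sorted line replaces their geometric energy classes, and a single threshold replaces their convex surrogate and its gradient. The resulting learner takes linear time per trial and allows a wider range of discounts. A short variation of the argument proves the theorem for their algorithm \textsc{MaxHedge} itself.
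\end{abstract}

\section{Introduction}

In this paper we give a short proof of the main theorem of Pasteris, Vitale, Chan, Wang and Herbster \cite{MaxHedge}. The theorem concerns a learner who, on each of $T$ trials, picks some of $n$ actions whose fixed \emph{energies} must fit within a budget. Only afterwards does it see the current \emph{rewards} and \emph{costs}. Its \emph{profit} is the best reward among the actions picked, less the cost of all of them. Online forms of the Facility Location, Knapsack Median and $0$-$1$ Knapsack problems fit this description. The theorem says that a fast randomised learner earns, in expectation, a discounted version of the profit of any fixed feasible set, up to an additive term of order $n\sqrt T$.

The proof in \cite{MaxHedge} rests on two constructions. To respect the budget, the actions are grouped into geometric energy classes, each with its own number of draws. To learn, an exponential surrogate is built from the sorted rewards. It is then shown to be convex, differentiated, and compared with the profits of the learner and of the fixed set. We remove both constructions.
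\begin{itemize}
\item \emph{A sorted line replaces the classes.} We lay the learner's weights along a line in order of decreasing energy and draw one point from each unit cell. The energy of each point after the first is paid for by the preceding cell.
\item \emph{A threshold replaces the surrogate.} A maximum is at most a threshold plus the sum of the excesses over that threshold. For the right threshold, the resulting affine function lies above the discounted profit at every set, and below the learner's expected profit at its current weights.
\end{itemize}
What remains is gradient descent on linear losses, whose analysis we include. The argument has four short steps, against fifteen preliminary results in \cite{MaxHedge}. It also gives a little more. If no energy exceeds $\beta$, the discount parameter may be any number in $(0,1-\beta]$, a range containing the value $(1-\sqrt\beta)^2$ used in \cite{MaxHedge}. The time per trial drops from $O(n\log n)$ to $O(n)$.

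These changes alter the learner's subroutines. So that nothing in the original statement is lost, Section~\ref{s:original} also proves it for \textsc{MaxHedge} itself, using two of the same lemmas and one scalar inequality.

\subsection{Related Work}

The closest work is \cite{MaxHedge}, from which we keep the fractional weights, the use of independent draws, the decomposition of a maximum into level sets, and the learning rate. Its successor \cite{SumMax} treats bandit feedback under a cardinality constraint, again through a smooth surrogate. We know of no later proof of the theorem considered here.

Closest in method is the work of Si Salem et al.~\cite{OSM}, who reduce online maximisation of a class of submodular functions over a matroid to online convex optimisation; see also \cite{IDN} for a placement problem with storage budgets. The reduction combines a piecewise linear concave relaxation with negatively correlated rounding. Our vector of excesses is a supergradient of that relaxation, although the proof does not need this fact. To follow that route here one would have to add signed costs and a rounding scheme for the budget. Pipage rounding \cite{Pipage} supplies one, with the same scaling $1-\beta$ as ours \cite[Lemma~7]{Aggarwal}, but it is analysed through a sequence of dependent exchanges. Our draws are independent, so their analysis is a single product.

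The individual tools are classical. Cutting a fractional solution, sorted by size, into unit cells is the device of Shmoys and Tardos \cite{ST}, and Ene and Nguyen \cite{EN} use such groups to analyse a rounding for submodular knapsack. Drawing one independent point per cell is stratified resampling \cite{Kitagawa}. The threshold bound on a maximum appears in Lai and Robbins \cite{LR} and in the Lagrangian dual of facility location \cite{CFN}. The comparison of an intersection probability with a truncated sum follows Goemans and Williamson \cite{GW}. Bounding an approximation gap by a linear form, to be handed to an online linear learner, is developed in general in \cite{PA,QA}. The analysis of gradient descent is that of Zinkevich \cite{Zinkevich}. Our contribution is the combination of these tools into a short proof.

\section{Preliminaries and Problem Setup}

\subsection{Preliminaries}

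We write $[n]:=\{1,\dots,n\}$, and for real $x$ we write $x^+:=\max\{x,0\}$ and $x^-:=\min\{x,0\}$. Note that $x^-\le0$. For $\bx\in\mathbb R^n$ and $Z\subseteq[n]$ put $x(Z):=\sum_{i\in Z}x_i$. Norms are Euclidean, and $\Pi_C$ is the nearest-point map onto a closed convex set $C$. The indicator of a statement $E$ is $\I(E)$. A maximum over the empty set is $0$.

\subsection{Problem Setup}

The learner is given energies $z_1,\dots,z_n\in[0,\beta]$, where $\beta<1$. A set $A\subseteq[n]$ is \emph{feasible} if $z(A)\le1$. Nature fixes arbitrary rewards $r_i^t\ge0$ and costs $c_i^t\in\mathbb R$ for $i\in[n]$ and $t\in[T]$. On trial $t$ the learner picks a feasible set $X^t$, is shown the rewards and costs of that trial, and earns $\mu^t(X^t)$. The profit and the \emph{discounted profit} of a set $A$ are
\begin{align*}
\mu^t(A)&:=\max_{i\in A}r_i^t-\sum_{i\in A}c_i^t,\\
\hat\mu^t_{\alpha,\delta}(A)&:=\alpha\max_{i\in A}r_i^t-\alpha\sum_{i\in A}(c_i^t)^--\delta\sum_{i\in A}(c_i^t)^+ .
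\end{align*}
Throughout, $\alpha:=1-e^{-\delta}$, so that $\alpha\le\delta$. Let $\hat r:=\max_{t,i}r_i^t$ and $\hat c:=\max_{t,i}|c_i^t|$. The learner knows none of $T$, $\hat r$ and $\hat c$.

The main theorem of \cite{MaxHedge} is the following guarantee, with $\delta=(1-\sqrt\beta)^2$: the sets $X^t$ are always feasible, and for every feasible $S$,
\begin{equation}\label{e:main}
\E\left(\sum_{t=1}^T\mu^t(X^t)\right)\ \ge\ \sum_{t=1}^T\hat\mu^t_{\alpha,\delta}(S)-n\sqrt{2T}\,\delta(\hat r+\hat c).
\end{equation}

Section~\ref{s:alg} describes our learner. Sections~\ref{s:feas} and~\ref{s:profit} prove feasibility and \eqref{e:main} for it, and Section~\ref{s:original} does the same for \textsc{MaxHedge}. Section~\ref{s:special} records three consequences. We drop the superscript $t$ whenever a single trial is under discussion.

\section{Algorithms}\label{s:alg}

Fix any $\delta\in(0,1-\beta]$ and number the actions so that $z_1\ge\dots\ge z_n$. The learner keeps a weight vector $\bw^t$ in
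\[
C:=\{\bx\in[0,1]^n:\langle\bx,\bz\rangle\le1\},
\]
starting from $\bw^1:=\boldsymbol 0$. On trial $t$ it draws $X^t$ by Algorithm~\ref{a:draw}, forms a vector $\bg^t$ by Algorithm~\ref{a:dir}, and sets
\begin{equation}\label{e:step}
\bw^{t+1}:=\Pi_C(\bw^t-\eta_t\bg^t),\qquad
\eta_t:=\frac{\sqrt n}{G_t\sqrt{2t}},\qquad
G_t:=\max_{t'\le t}\|\bg^{t'}\|.
\end{equation}
While $G_t=0$ the weights are left unchanged. The weights do not depend on the learner's random draws.

\begin{algorithm}[ht]
\caption{Drawing $X$ from $\bw$}\label{a:draw}
\begin{algorithmic}[1]
\STATE For $i\in[n]$ let $J_i:=\bigl[\delta\sum_{j<i}\omega_j,\ \delta\sum_{j\le i}\omega_j\bigr)$.
\STATE For $k\in[n]$ draw $U_k$ uniformly from $[k-1,k)$, independently.
\STATE Return $X:=\{i: U_k\in J_i\text{ for some }k\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Forming $\bg$ from $\bw$, the rewards and the costs}\label{a:dir}
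\begin{algorithmic}[1]
\STATE Writing $Z_s:=\{i:r_i>s\}$, let $\theta:=\min\{s\ge0:\omega(Z_s)\le1\}$.
\STATE Return $\bg$, where $g_i:=\delta c_i^++\alpha c_i^--\alpha(r_i-\theta)^+$.
\end{algorithmic}
\end{algorithm}

The threshold $\theta$ exists because $s\mapsto\omega(Z_s)$ is non-increasing, right-continuous and eventually zero.

After the initial sort, a trial takes $O(n)$ arithmetic operations. Algorithm~\ref{a:draw} merges two sorted lists. The threshold is a weighted quantile, found by repeatedly halving the candidates at their median, and medians take linear time \cite{Select}. The projection is the same as in \cite{MaxHedge}. Either clipping to $[0,1]^n$ already lands in $C$, or we need the nearest point of $[0,1]^n$ on the hyperplane $\langle\bx,\bz\rangle=1$, which can be found in linear time \cite{Kiwiel}. These two cited results are used only for the running time.

\section{The Feasibility of $X^t$}\label{s:feas}

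In this section we charge each draw after the first to the cell on its left.

\begin{theorem}\label{t:feas}
For $\bw\in C$, every output of Algorithm~\ref{a:draw} is feasible.
\end{theorem}

\begin{proof}
Let $\zeta:[0,\infty)\to[0,\beta]$ equal $z_i$ on $J_i$ and $0$ to the right of all these intervals. It is non-increasing, and its integral is $\delta\langle\bw,\bz\rangle\le\delta$. Since $U_k\ge k-1$,
\[
z(X)\le\sum_{k=1}^n\zeta(U_k)\le\beta+\sum_{k=2}^n\int_{k-2}^{k-1}\zeta(u)\,du\le\beta+\delta\le1.\qedhere
\]
\end{proof}

\section{Bounding the Cumulative Profit}\label{s:profit}

In this section we prove \eqref{e:main}. From now on $S$ is a fixed feasible set and $\bphi\in C$ is its indicator vector.

\subsection{The Probability of Intersection}

The profit bound needs only one property of the draws.

\begin{definition}
A \emph{$\delta$-sample} of $\bw$ is the set of actions returned by finitely many independent draws, each returning one action or nothing, such that for every $i$ the expected number of draws returning $i$ is $\delta\omega_i$.
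\end{definition}

Algorithm~\ref{a:draw} returns a $\delta$-sample: as $J_i\subseteq[0,n)$, the sum $\sum_k\PP(U_k\in J_i)$ is the length of $J_i$.

\begin{lemma}\label{l:hit}
If $X$ is a $\delta$-sample of $\bw$, then for every $Z\subseteq[n]$,
\[
\alpha\min\{1,\omega(Z)\}\ \le\ 1-e^{-\delta\omega(Z)}\ \le\ \PP(X\cap Z\ne\emptyset)\ \le\ \delta\omega(Z).
\]
\end{lemma}

\begin{proof}
The function $1-e^{-\delta x}$ is increasing and concave, with values $0$ and $\alpha$ at $0$ and $1$. This gives the first inequality. Let $p_k$ be the probability that draw $k$ returns a member of $Z$, so that $\sum_kp_k=\delta\omega(Z)$. Then $X$ misses $Z$ with probability $\prod_k(1-p_k)\le e^{-\delta\omega(Z)}$, which gives the second. The third is the union bound.
\end{proof}

\subsection{The Threshold}

In this subsection we place one affine function between the two profits. We use the identity
\begin{equation}\label{e:levels}
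\max_{i\in A}r_i=\int_0^\infty\I(A\cap Z_s\ne\emptyset)\,ds\qquad(A\subseteq[n]),
\end{equation}
which holds because $A$ meets $Z_s$ exactly when $s$ is below the maximum.

\begin{lemma}\label{l:trial}
On every trial,
\[
\hat\mu_{\alpha,\delta}(S)\le\alpha\theta-\langle\bg,\bphi\rangle
\qquad\text{and}\qquad
\E(\mu(X))\ge\alpha\theta-\langle\bg,\bw\rangle .
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\max_{i\in S}r_i\le\theta+\sum_{i\in S}(r_i-\theta)^+$ and the definition of $\bg$.

For the second, $\omega(Z_s)$ exceeds $1$ exactly when $s<\theta$. So \eqref{e:levels} and Lemma~\ref{l:hit} give
\begin{align*}
\E\Bigl(\max_{i\in X}r_i\Bigr)
&\ge\alpha\int_0^\infty\min\{1,\omega(Z_s)\}\,ds\\
&=\alpha\theta+\alpha\int_\theta^\infty\omega(Z_s)\,ds
=\alpha\theta+\alpha\sum_i\omega_i(r_i-\theta)^+ .
\end{align*}
The same lemma with $Z=\{i\}$ gives $\alpha\omega_i\le\PP(i\in X)\le\delta\omega_i$. Hence the expected cost is at most $\sum_i\omega_i(\delta c_i^++\alpha c_i^-)$, and subtracting it completes the proof.
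\end{proof}

\subsection{Online Gradient Descent}

In this subsection we add up the linear terms by the usual argument \cite{Zinkevich}, which we give in full.

\begin{lemma}\label{l:ogd}
For any vectors $\bg^1,\dots,\bg^T\in[-L,L]^n$, the update \eqref{e:step} satisfies
\[
\sum_{t=1}^T\langle\bg^t,\bw^t-\bphi\rangle\le nL\sqrt{2T}.
\]
\end{lemma}

\begin{proof}
Let $t_0$ be the first trial with $\bg^t\ne\boldsymbol0$; if there is none, the claim is trivial. Put $d_t:=\|\bw^t-\bphi\|^2\in[0,n]$. Projection onto $C$ does not increase the distance to $\bphi$, so for $t\ge t_0$ we have $d_{t+1}\le\|\bw^t-\eta_t\bg^t-\bphi\|^2$, that is,
\[
2\langle\bg^t,\bw^t-\bphi\rangle\le\frac{d_t-d_{t+1}}{\eta_t}+\eta_t\|\bg^t\|^2 .
\]
Sum over $t_0\le t\le T$. As $1/\eta_t$ is non-decreasing, the first terms total at most
\[
\frac{d_{t_0}}{\eta_{t_0}}+\sum_{t=t_0+1}^Td_t\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)\le\frac n{\eta_T}=G_T\sqrt{2nT}.
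\]
The second terms total at most $G_T\sum_{t=1}^T\sqrt{n/(2t)}\le G_T\sqrt{2nT}$. Finally, $G_T\le L\sqrt n$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
For every $\delta\in(0,1-\beta]$, the learner of Section~\ref{s:alg} selects only feasible sets and satisfies \eqref{e:main} for every feasible $S$. In particular this holds for $\delta=(1-\sqrt\beta)^2$.
\end{theorem}

\begin{proof}
Feasibility is Theorem~\ref{t:feas}. Subtracting the two inequalities of Lemma~\ref{l:trial} gives
\begin{equation}\label{e:gap}
\hat\mu^t_{\alpha,\delta}(S)-\E(\mu^t(X^t))\le\langle\bg^t,\bw^t-\bphi\rangle .
\end{equation}
Since $\alpha\le\delta$ and $\theta\ge0$, we have $|g_i^t|\le\delta(\hat r+\hat c)$. Sum \eqref{e:gap} over $t$ and apply Lemma~\ref{l:ogd}. For the last claim, $(1-\sqrt\beta)^2\le(1-\sqrt\beta)(1+\sqrt\beta)=1-\beta$.
\end{proof}

If Nature may react to the learner's earlier selections, then \eqref{e:gap} holds conditionally on everything preceding the draw of $X^t$, and Lemma~\ref{l:ogd} holds on every run. We then obtain \eqref{e:main} with an expectation on its right side too. The same remark applies to the next section.

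\section{The Original \textsc{MaxHedge}}\label{s:original}

In this section we prove the theorem for the algorithm of \cite{MaxHedge}. Let $\tau:=1-\sqrt\beta$ and $\delta:=\tau^2$. \textsc{MaxHedge} also starts from $\bw^1=\boldsymbol0$ and uses the update \eqref{e:step}, but it forms $X$ and $\bg$ as follows.

\paragraph{The set.}
The actions are split into the classes $\Omega_q:=\{i:\tau^q\beta<z_i\le\tau^{q-1}\beta\}$ for $q\ge1$, together with one class for the actions of zero energy.\footnote{The pseudocode of \cite{MaxHedge} omits this last class, although its analysis treats the classes as a partition of $[n]$. Without it nothing would be selected in the Facility Location case $\bz=\boldsymbol0$.} From each class of weight $\pi>0$ it makes $\lfloor\delta\pi\rfloor$ draws, each returning the member $i$ with probability $\omega_i/\pi$. It makes one more such draw with probability $\delta\pi-\lfloor\delta\pi\rfloor$. All these choices are independent, so the set $X$ of actions drawn is a $\delta$-sample of $\bw$.

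\paragraph{The vector.}
It uses
\[
g_i:=\delta\bigl(c_i^++c_i^-e^{-\delta\omega_i}-\lambda_i\bigr),\qquad
\lambda_i:=\int_0^{r_i}e^{-\delta\omega(Z_s)}\,ds .
\]
The pseudocode of \cite{MaxHedge} writes this integral as a sum. Indeed, if $r_{\sigma(1)}\ge\dots\ge r_{\sigma(n)}$ and $r_{\sigma(n+1)}:=0$, then $Z_s=\{\sigma(1),\dots,\sigma(k)\}$ for $r_{\sigma(k+1)}\le s<r_{\sigma(k)}$, so
\[
\lambda_{\sigma(j)}=\sum_{k=j}^n\bigl(r_{\sigma(k)}-r_{\sigma(k+1)}\bigr)\exp\Bigl(-\delta\sum_{l\le k}\omega_{\sigma(l)}\Bigr).
\]

\begin{theorem}\label{t:original}
\textsc{MaxHedge} selects only feasible sets and satisfies \eqref{e:main}, with $\delta=(1-\sqrt\beta)^2$, for every feasible $S$.
\end{theorem}

\begin{proof}
Feasibility is trivial if $\beta=0$. Otherwise $z_i\le\tau^{q-1}\beta<z_i/\tau$ for $i\in\Omega_q$, so
\[
z(X)\le\sum_{q\ge1}\bigl(\delta\omega(\Omega_q)+1\bigr)\tau^{q-1}\beta
\le\frac\delta\tau\langle\bw,\bz\rangle+\frac\beta{1-\tau}\le\tau+\sqrt\beta=1 .
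\]
As $0\le\lambda_i\le r_i$, we have $|g_i|\le\delta(\hat r+\hat c)$. By Lemma~\ref{l:ogd} it therefore suffices to prove \eqref{e:gap}.

For any $Z\subseteq[n]$ we have $\alpha\I(S\cap Z\ne\emptyset)\le1-e^{-\delta\phi(Z)}$. Lemma~\ref{l:hit} and the inequality $e^{-a}-e^{-b}\le e^{-a}(b-a)$, with $a=\delta\omega(Z)$ and $b=\delta\phi(Z)$, then give
\begin{equation}\label{e:oneset}
\alpha\I(S\cap Z\ne\emptyset)-\PP(X\cap Z\ne\emptyset)\le\delta e^{-\delta\omega(Z)}\sum_{i\in Z}(\phi_i-\omega_i).
\end{equation}
It follows that
\begin{align*}
\alpha\max_{i\in S}r_i-\E\Bigl(\max_{i\in X}r_i\Bigr)&\le\delta\sum_i\lambda_i(\phi_i-\omega_i),\\
-c_i^-\bigl(\alpha\phi_i-\PP(i\in X)\bigr)&\le-\delta c_i^-e^{-\delta\omega_i}(\phi_i-\omega_i),\\
-c_i^+\bigl(\delta\phi_i-\PP(i\in X)\bigr)&\le-\delta c_i^+(\phi_i-\omega_i).
\end{align*}
The first line is \eqref{e:oneset} for $Z=Z_s$, integrated over $s\ge0$ using \eqref{e:levels}. The second is \eqref{e:oneset} for $Z=\{i\}$, multiplied by $-c_i^-\ge0$. The third follows from $\PP(i\in X)\le\delta\omega_i$. Summing the last two lines over $i$ and adding the first gives \eqref{e:gap}.
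\end{proof}

The scalar inequality used for \eqref{e:oneset} is the convexity of the exponential, which also underlies the surrogate in \cite{MaxHedge}. Applied to one set at a time, it produces $\bg$ directly, so the surrogate need not be defined or differentiated.

\section{Special Cases}\label{s:special}

We apply Theorem~\ref{t:main}, with $\delta=1-\beta$, to the three problems singled out in \cite{MaxHedge}. Each display is a lower bound on the expected cumulative profit, valid for every feasible $S$.

\subsection{Facility Location Problem}
Here $\beta=0$ and the costs are non-negative. We recover the bound of \cite{MaxHedge}:
\[
\sum_{t=1}^T\Bigl((1-1/e)\max_{i\in S}r_i^t-\sum_{i\in S}c_i^t\Bigr)-n\sqrt{2T}(\hat r+\hat c).
\]

\subsection{Knapsack Median Problem}
Here the costs vanish, and the bound is
\[
\bigl(1-e^{-(1-\beta)}\bigr)\sum_{t=1}^T\max_{i\in S}r_i^t-(1-\beta)n\sqrt{2T}\,\hat r .
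\]
For $\beta=1/4$ the leading factor is about $0.53$, compared with about $0.22$ in \cite{MaxHedge}.

\subsection{0-1 Knapsack Problem}
Here the rewards vanish and item $i$ has value $v_i^t:=-c_i^t\ge0$. The leading factor improves in the same way:
\[
\bigl(1-e^{-(1-\beta)}\bigr)\sum_{t=1}^T\sum_{i\in S}v_i^t-(1-\beta)n\sqrt{2T}\,\hat c .
\]

\section{Conclusions}

The guarantee of \cite{MaxHedge} follows from one draw per unit cell, one threshold per trial, and gradient descent on linear losses. For the original algorithm, a tangent line to the exponential takes the place of the threshold. We have not addressed whether the factor $1-e^{-(1-\beta)}$ is the best that an efficient learner can achieve when $\beta>0$.

\end{document}
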